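# A short proof of cube root weak convergence for empirical estimators of a density level set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex level set of a density on $\mathbb R^d$ can be estimated by the excess mass set, the minimum volume set or the maximum probability set. Berthet and Einmahl showed that the error of each estimator, magnified by $n^{1/3}$, converges weakly to the set-valued argmax of a drifted Wiener process. We prove their theorems by one argument common to the three estimators. For the two constrained estimators, a single inequality identifies both the limiting constraint and the limiting maximizer. No Steiner formula, functional central limit theorem or Gaussian tail estimate is used, and several of the original assumptions turn out to be unnecessary. Two regularity properties on which the original proof relies are made explicit, and examples show that the statements fail without them.

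*MSC 2010:* Primary 62G05, 62G20; secondary 60F05, 60F17.

*Keywords:* cube root asymptotics, density level set, excess mass, minimum volume set, parallel bodies.

## 1. Introduction

### 1.1. The three estimators

Consider independent random points $X_1,\dots,X_n$ of $\mathbb R^d$ whose common law $P$ has a continuous density $f$ with respect to Lebesgue measure $\mu$. Write $P_n$ for their empirical measure. Our purpose is a simple derivation of the limit laws of three estimators of a level set of $f$.

**Background.** Excess mass estimators go back to Hartigan (1987) and Müller and Sawitzki (1991); see also Polonik (1995). For minimum volume sets see Davies (1992) and Polonik (1997), and for cube root asymptotics of finite-dimensional parameters see Kim and Pollard (1990).

Limit laws for the estimated sets themselves are due to Berthet and Einmahl (2022), cited below as [BE]. They build on Khmaladze (2007), Khmaladze and Weil (2008) and Einmahl and Khmaladze (2011). We know of no other proof of their results. All our references to [BE] concern the arXiv version of June 2020.

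**The level set.** Fix $\lambda>0$. We suppose that $L=\{f\ge\lambda\}$ is a convex body with boundary $S=\{f=\lambda\}$, and put $p=P(L)$ and $v=\mu(L)$. Let $\mathcal A$ be a class of closed convex sets with $L\in\mathcal A$.

**The estimators.** The excess mass, minimum volume and maximum probability sets are
$$
\begin{aligned}
L_{1,n}&\in\arg\max\{P_n(A)-\lambda\mu(A):A\in\mathcal A\},\\
L_{2,n}&\in\arg\min\{\mu(A):A\in\mathcal A,\ P_n(A)\ge p\},\\
L_{3,n}&\in\arg\max\{P_n(A):A\in\mathcal A,\ \mu(A)\le v\}.
\end{aligned}
$$
As in [BE], they are assumed to exist almost surely. Any measurable selections may be used.

### 1.2. Overview of the proof

**One comparison.** Suppose that $A$ meets the constraint of $L_{2,n}$ or $L_{3,n}$ without slack. Then the estimator contains at least as many observations as $A$ and has no larger volume. Its gain in empirical excess mass over $A$ is therefore a sum of two nonnegative terms.

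Since the gain is nonnegative, the estimator beats $A$ in the limit. Since the gain is $O(n^{-2/3})$, so is the difference in volume, and this forces the limit set to have equal inner and outer parts. This comparison replaces the separate treatment of the two estimators in [BE], with its fourth estimator and its auxiliary classes of sets.

**Three lemmas.** The geometry is handled by the monotonicity of surface area along normal rays. The rate and the equicontinuity come from standard maximal inequalities. The coupling is made once, on countably many coordinates. The limiting argmax needs no existence proof of its own, because every limit point of the estimators is a maximizer.

**Borrowed ideas.** The framework, and the use of the excess mass criterion for all three estimators, are from [BE]. The total variation limit in Lemma 4.1 is due to Khmaladze and Weil (2008); we derive it from the classical projection argument for monotonicity of perimeter. Lemma 4.2(i) follows the approach of Einmahl and Khmaladze (2011), and Lemma 4.2(ii) is a variant of Lemma 4.1 of Kim and Pollard (1990). Lemma 4.3 is the usual finite approximation argument. Identifying limit points of maximizers is standard in variational convergence; see Cox (2022) for an argmax theorem with varying domains.

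**Organization.** Section 2 fixes the notation and assumptions. Section 3 states the theorems and compares their hypotheses with those of [BE]. Section 4 contains the proofs.

## 2. Setup, notation and assumptions

### 2.1. The geometry and condition $H_1'$

Throughout, $\varepsilon_n=n^{-1/3}$, $\mathcal H$ is $(d-1)$-dimensional Hausdorff measure, and $d_H$ is Hausdorff distance.

**Magnification.** Let $s(x)$ be the signed distance from $x$ to $S$, negative inside $L$, and put $S^r=\{|s|\le r\}$. Let $\mathrm{Nor}$ be the set of pairs $(\pi,u)$ with $\pi\in S$ and $u$ an outer unit normal of $L$ at $\pi$. Almost every $x$ can be written as $\Pi(x)+s(x)u(x)$ for exactly one $(\Pi(x),u(x))\in\mathrm{Nor}$. For these $x$ define
$$
\tau_\varepsilon(x)=(\Pi(x),u(x),s(x)/\varepsilon).
$$
This map is injective. The exceptional points are discarded when images and preimages are formed.

**The cylinder.** Put $\Sigma=\mathrm{Nor}\times\mathbb R$ and $\Sigma_c=\mathrm{Nor}\times[-c,c]$. The normal is unique at $\mathcal H$-almost every point of $S$, so $\mathcal H$ lifts to a finite measure on $\mathrm{Nor}$. Let $M$ be its product with Lebesgue measure on $\mathbb R$, and let $\rho(B,B')=M(B\triangle B')^{1/2}$. We pass between $\mathbb R^d$ and $\Sigma$ by
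$$
\beta_n(A)=\tau_{\varepsilon_n}(A\triangle L),\qquad \varphi_n(B)=L\triangle\tau_{\varepsilon_n}^{-1}(B).
$$

**The limit class.** Let $\mathcal A_{c,n}=\{A\in\mathcal A:A\triangle L\subset S^{c\varepsilon_n}\}$. Let $\mathcal B_c$ consist of the Borel sets $B\subset\Sigma_c$ such that $\rho(\beta_n(A_n),B)\to0$ for some $A_n\in\mathcal A_{c,n}$. One representative is kept from each class of sets at distance zero. Put $\mathcal B=\bigcup_{c>0}\mathcal B_c$.

Condition $H_1'$ consists of the next two requirements.

**Compactness.** For every $c>0$, the space $(\mathcal B_c,\rho)$ is compact and
$$
\sup_{A\in\mathcal A_{c,n}}\ \inf_{B\in\mathcal B_c}\rho(\beta_n(A),B)\to0. \tag{2.1}
$$

**Entropy.** Either $\mathcal A$ is a pointwise measurable Vapnik–Chervonenkis (VC) class, or
$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\int_0^\delta\sqrt{\log N_n(t)}\,dt=0. \tag{2.2}
$$
Here $N_n(t)$ is the bracketing number of $\{A\triangle L:A\in\mathcal A_{1,n}\}$ for the distance $(P(C\triangle C')/\varepsilon_n)^{1/2}$.

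### 2.2. Condition $H_2'$

Condition $H_2'$ consists of (2.3)–(2.6).

**Separation.** Write
$$
\Delta(A)=(P-\lambda\mu)(L)-(P-\lambda\mu)(A)=\int_{A\triangle L}|f-\lambda|\,d\mu.
$$
For every $\delta>0$,
$$
\inf\{\Delta(A):A\in\mathcal A,\ d_H(A,L)\ge\delta\}>0. \tag{2.3}
$$

**The drift.** There are measurable functions $f'_\pm\ge0$ on $S$ such that, with $q(\pi,u,y)=yf'_+(\pi)$ for $y>0$ and $q(\pi,u,y)=|y|f'_-(\pi)$ for $y\le0$,
$$
\int_{S^r}\big|f-\lambda+\operatorname{sgn}(s)\,q\circ\tau_1\big|\,d\mu=o(r^2),\qquad r\downarrow0. \tag{2.4}
$$
The drift measure $D(B)=\int_Bq\,dM$ satisfies
$$
D(\Sigma_c)<\infty\quad\text{for all }c>0. \tag{2.5}
$$

**The margin.** For some $\eta_0>0$ and all $A\in\mathcal A$ with $d_H(A,L)$ small enough,
$$
\int_{A\triangle L}q\circ\tau_1\,d\mu\ge\eta_0\,d_H(A,L)^2. \tag{2.6}
$$

## 3. Main results

### 3.1. The excess mass set

A Wiener process on $\mathcal B$ is a centered Gaussian process $W$ with covariance $M(B\cap B')$. Put
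$$
G=\sqrt\lambda\,W-D.
$$

**Theorem 3.1.** *Assume $H_1'$ and $H_2'$. Some probability space carries an array $X_{n,1},\dots,X_{n,n}$, $n\in\mathbb N$, each row being an independent sample from $P$, and a Wiener process $W$, continuous on each $\mathcal B_c$, with the following properties. Almost surely $G$ has a unique maximizer $Z(\mathcal B)$ on $\mathcal B$. For $j=1$, $Z=Z(\mathcal B)$ and every choice of $L_{j,n}$,*
$$
\begin{aligned}
M(\beta_n(L_{j,n})\triangle Z)&\xrightarrow{\mathbb P}0,\\
n^{1/3}\mu(L_{j,n}\triangle\varphi_n(Z))&\xrightarrow{\mathbb P}0,\\
n^{1/3}P(L_{j,n}\triangle\varphi_n(Z))&\xrightarrow{\mathbb P}0.
\end{aligned}\tag{3.1}
$$

### 3.2. The minimum volume set and the maximum probability set

**Balanced sets.** Let $B^+$ and $B^-$ be the parts of $B\subset\Sigma$ at positive and nonpositive height. Put
$$
V(B)=M(B^+)-M(B^-),\qquad\mathcal B^*=\{B\in\mathcal B:V(B)=0\}.
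$$
We use three approximation conditions from [BE], each for all $c>0$:
$$
\sup_{B\in\mathcal B^*\cap\mathcal B_c}\ \inf_{A\in\mathcal A_{c,n}:\,\mu(A)=v}\rho(B,\beta_n(A))\to0, \tag{3.2}
$$
$$
\sup_{B\in\mathcal B^*\cap\mathcal B_c}\ \inf_{A\in\mathcal A_{c,n}:\,P(A)=p}\rho(B,\beta_n(A))\to0, \tag{3.3}
$$
$$
\sup_{A\in\mathcal A_{c,n}:\,P(A)=p}\ \ \inf_{A'\in\mathcal A_{c,n}:\,P_n(A')=\lceil np\rceil/n}\rho(\beta_n(A),\beta_n(A'))\xrightarrow{\mathbb P}0. \tag{3.4}
$$

**Theorem 3.2.** *Assume $H_1'$ and $H_2'$. Let either $j=2$ and (3.3)–(3.4) hold, or $j=3$ and (3.2) hold. With the array and the process $W$ of Theorem 3.1, $G$ almost surely has a unique maximizer $Z(\mathcal B^*)$ on $\mathcal B^*$, and (3.1) holds with $Z=Z(\mathcal B^*)$ for every choice of $L_{j,n}$.*

The triangle inequality then gives the equivalence of the two constrained estimators.

**Corollary 3.1.** *Under $H_1'$, $H_2'$ and (3.2)–(3.4), the quantities $M(\tau_{\varepsilon_n}(L_{2,n}\triangle L_{3,n}))$, $n^{1/3}\mu(L_{2,n}\triangle L_{3,n})$ and $n^{1/3}P(L_{2,n}\triangle L_{3,n})$ tend to zero in probability.*

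### 3.3. Discussion and examples

These results are Proposition 3.1, Theorems 3.1 and 3.2, and Corollary 3.1 of [BE]. Here the convergence is joint, and the versions of the limit sets do not depend on $n$.

**Assumptions no longer needed.** In the numbering of [BE], we do without:

- the uniform root-$n$ bound (2.8);
- all entropy, VC and pointwise measurability conditions on $\mathcal B$;
- the nesting condition (2.11);
- the bounds (2.16) and (3.2) on the limiting drift and on $W$;
- the one-parameter subfamily (3.6)–(3.7);
- the requirement $P_n(L_{2,n})=\lceil np\rceil/n$.

Our formulation differs from the literal wording of [BE] at two further points. The original proof relies on both, and the theorems are false without them. The two examples below play no part in Section 4.

**Finiteness of the drift.** Condition (2.5) says that $f'_\pm$ are integrable over $S$, and it holds whenever they are bounded. In [BE] this is part of display (4.3), where it is presented as a consequence of the expansion (2.4). The implication can fail at a corner of $L$, so we list (2.5) explicitly. Each of our other hypotheses follows directly from one in [BE].

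For an example, take $L=[0,1]^2$ and $\lambda=1/4$. Let $\psi(r)=1/(r\log(1/r))$ for $0<r\le1/e$, and $\psi(r)=e$ otherwise. Put
$$
f(x)=\lambda+|s(x)|\,\psi(\max(x_1,x_2))\ \text{ on }L,\qquad f=\lambda-s\ \text{ just outside }L.
$$
This function is continuous and has mass less than one, so it extends to a continuous density that is smaller than $\lambda$ off $L$. Then (2.4) holds without error term, with $f'_+=1$ and the nonintegrable $f'_-(\pi)=\psi(\|\pi\|)$.

Put $\ell_a=1/\log(1/a)$. Let $\mathcal A$ consist of the sets
$$
A_{a,b}=\{x\in[0,1+b]\times[0,1-a]:x_2\ge a(1-x_1/\ell_a)\},\qquad 0\le a\le\tfrac14,\ |b|\le1,
$$
with no corner removed when $a=0$, and of the outer parallel bodies of $A_{0,1}$. The removed corner vanishes under magnification, because $\ell_a\to0$ as $a\downarrow0$. So a limit set $B_{a,b}$ consists of a band of depth $a\ge0$ along the top side and a band of signed height $b$ along the right side. The class $\mathcal B_c$ is given by $\max(a,|b|)\le c$, and $\mathcal B^*$ by $a=b$.

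The hypotheses listed in [BE] hold. The classes are VC and pointwise measurable, and the bands contribute a drift of order $a^2+b^2$. The process $W(B_{a,b})$ is a sum of independent Brownian motions in $a$ and $b$. Volume, probability and sample count can be adjusted by moving $a$ or $b$.

By the behavior of Brownian motion near zero, both $Z(\mathcal B)$ and $Z(\mathcal B^*)$ have $a>0$ almost surely. However, the removed corner contains $[a,\ell_a/2]\times[0,a/2)$, so
$$
a^{-2}\Delta(A_{a,b})\ge\frac18\int_a^{\ell_a/2}\psi(r)\,dr\to\infty,\qquad a\downarrow0.
$$
For $j=1,3$, comparison with $L$ and Lemma 4.2(ii), which does not use (2.5), give $\Delta(L_{j,n})=O_{\mathbb P}(n^{-2/3})$. The parameter $a$ of $L_{j,n}$ is therefore $o_{\mathbb P}(n^{-1/3})$, and both theorems fail.

**Closures.** In [BE] the set $\varphi_n(B)$ is replaced by its closure. This changes nothing when the closure adds a null set, as it does for the natural representatives in the examples there. In general, (3.1) shows that the assertions with closures hold exactly when the added volume is $o_{\mathbb P}(n^{-1/3})$.

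That property is not automatic. Take $d=1$, a normal density and the class of closed intervals. Enlarge each $B$ by all points of rational height in the smallest $\Sigma_c$ that contains it. The hypotheses are unaffected, but the closure of $\varphi_n(Z)$ now gains a length of exact order $n^{-1/3}$.

## 4. Proofs

The rescaled empirical excess mass is
$$
G_n(A)=n^{2/3}\{(P_n-\lambda\mu)(A)-(P_n-\lambda\mu)(L)\}=w_n(A)-n^{2/3}\Delta(A),
$$
where $w_n(A)=n^{2/3}(P_n-P)(1_A-1_L)$. Suprema that may not be measurable are replaced by their least measurable majorants. The symbol $\lesssim$ hides a constant depending only on $P$, $\lambda$ and $\mathcal A$.

We use basic convex geometry (Schneider, 1993), the coarea formula, the theorems of Lindeberg and Skorohod, and the following three general facts.

**(F1)** For absolutely continuous $P$, the supremum of $|P_n-P|$ over all closed convex sets tends to zero in probability (Ranga Rao, 1962).

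**(F2)** Let a Gaussian process on a compact metric space have continuous paths, and let its increments between distinct points have positive variance. Then almost surely it attains its maximum at only one point (Kim and Pollard, 1990, Lemma 2.6).

**(F3)** Let $\mathcal G$ be a class of measurable functions with $|g|\le1_T$, and let $\alpha=P(T)>0$. Let $N(t)$ be its $L_2(P)$ bracketing number at size $t\sqrt\alpha$. If $\mathcal G$ is pointwise measurable, $N(t)$ may instead be the supremum, over finitely supported laws $Q$ with $Q(T)>0$, of its $L_2(Q)$ covering numbers at radius $t\sqrt{Q(T)}$. Put $J(\delta)=\int_0^\delta\sqrt{1+\log N(t)}\,dt$. Then, with universal constants and for $0<\delta<1$,
$$
\mathbb E\sup_{g\in\mathcal G}\sqrt n\,|(P_n-P)g|\lesssim J(1)\sqrt\alpha,
$$
$$
\mathbb E\sup_{g\in\mathcal G:\,Pg^2<\delta^2\alpha}\sqrt n\,|(P_n-P)g|\lesssim J(\delta)\sqrt\alpha+\frac{J(\delta)^2}{\delta^2\sqrt n}.
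$$
See van der Vaart and Wellner (2011), displays (1.1)–(1.3) and Theorem 2.1.

### 4.1. Measures and drift

**Lemma 4.1.** *As $\varepsilon\downarrow0$ we have $P(S^\varepsilon)/\varepsilon\to2\lambda\mathcal H(S)$. For each $c>0$, uniformly over Borel sets $C\subset S^{c\varepsilon}$,*
$$
\varepsilon^{-1}\mu(C)=M(\tau_\varepsilon C)+o(1),\qquad \varepsilon^{-1}P(C)=\lambda M(\tau_\varepsilon C)+o(1), \tag{4.1}
$$
$$
\varepsilon^{-2}\int_C|f-\lambda|\,d\mu=D(\tau_\varepsilon C)+o(1). \tag{4.2}
$$

*Proof.* For $t$ near zero, the parallel body $K_t=\{s\le t\}$ is convex and has boundary $\{s=t\}$. It tends to $L$ as $t\to0$, so $\mathcal H(\partial K_t)\to\mathcal H(S)$. For $E\subset\mathrm{Nor}$ put
$$
E_t=\{\pi+tu:(\pi,u)\in E\}\cap\partial K_t.
$$

We claim that $\mathcal H(E_t)$ is nondecreasing in $t$. Let $x=\pi+tu\in E_t$ and $x'=\pi+t'u$, with $t'>t$. Comparing $L$ with its supporting half-space gives $s(z)\ge\langle z-\pi,u\rangle$ for all $z$. Hence $u$ is an outer normal of $K_t$ at $x$, and $x$ is the point of $K_t$ nearest to $x'$. Also $t'\le s(x')\le s(x)+\|x'-x\|=t'$, so $x'\in E_{t'}$. Thus $E_t$ lies in the image of $E_{t'}$ under the projection onto $K_t$. This projection is 1-Lipschitz, which proves the claim.

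Define $M_\varepsilon(B)=\varepsilon^{-1}\mu(\tau_\varepsilon^{-1}B)$ for Borel $B\subset\Sigma_c$, and let $B(y)$ be the section of $B$ at height $y$. Since $\|\nabla s\|=1$ almost everywhere, the coarea formula gives
$$
M_\varepsilon(B)=\int_{-c}^c\mathcal H\big(B(y)_{\varepsilon y}\big)\,dy,\qquad\text{whereas}\qquad M(B)=\int_{-c}^c\mathcal H\big(B(y)_0\big)\,dy.
$$
By the claim, $M_\varepsilon-M$ is nonnegative on the upper half of $\Sigma_c$ and nonpositive on the lower half, and the measure $|M_\varepsilon-M|$ decreases as $\varepsilon\downarrow0$. Its total mass is
$$
\int_{-c}^c|\mathcal H(\partial K_{\varepsilon y})-\mathcal H(S)|\,dy\to0.
$$
Since $\sup_{S^{c\varepsilon}}|f-\lambda|\to0$, the first assertion and (4.1) follow.

By (2.4), the left side of (4.2) equals $\int_{\tau_\varepsilon C}q\,dM_\varepsilon+o(1)$, uniformly in $C$. On $\Sigma_c$ the function $q$ is $M_\varepsilon$-integrable for small $\varepsilon$ by (2.4), and $M$-integrable by (2.5). As $|M_\varepsilon-M|$ decreases to zero, dominated convergence gives $\int_{\Sigma_c}q\,d|M_\varepsilon-M|\to0$. This proves (4.2). ∎

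### 4.2. Concentration

Put
$$
\omega_{c,n}(\delta)=\sup\{|w_n(A)-w_n(A')|:A,A'\in\mathcal A_{c,n},\ \rho(\beta_n(A),\beta_n(A'))<\delta\}.
$$

**Lemma 4.2.**

(i) *For every $c>0$, $\lim_{\delta\downarrow0}\limsup_n\mathbb E\,\omega_{c,n}(\delta)=0$.*

(ii) *There are $r_0>0$ and random variables $R_n\ge0$ with $\sup_n\mathbb ER_n<\infty$ such that, for large $n$, every $A\in\mathcal A$ with $d_H(A,L)=h\varepsilon_n\le r_0$ satisfies*
$$
A\triangle L\subset S^{h\varepsilon_n},\qquad |w_n(A)|\le(1+2h)R_n,\qquad n^{2/3}\Delta(A)\ge\eta_0h^2/2.
$$

*Proof.* We apply (F3) with $T=S^r$ to the functions $(1_A-1_{A'})1_{S^r}$. In the VC case, $A$ and $A'$ range over all of $\mathcal A$, so that the class is pointwise measurable. In the bracketing case we require $A\triangle L,\,A'\triangle L\subset S^r$. In both cases the entropy integral $J_r$ satisfies
$$
\lim_{\delta\downarrow0}\limsup_{r\downarrow0}J_r(\delta)=0. \tag{4.3}
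$$

Indeed, in the VC case $N(t)$ is bounded by a polynomial in $1/t$ that does not depend on $r$. This is Theorem 2.6.4 of van der Vaart and Wellner (1996), applied to $Q(\cdot\mid S^r)$. In the bracketing case take $m=\lfloor r^{-3}\rfloor$, so that $r\le\varepsilon_m\lesssim P(S^r)$ for small $r$. The function $1_A-1_L$ is $1_{A\triangle L}$ times a fixed sign function. Hence $N(t)\le N_m(\kappa t)^2$ for a constant $\kappa>0$, and (2.2) gives (4.3).

Since $J_r(\delta)/\delta$ is nonincreasing in $\delta$, we can choose $r_0$ so that $J_r(1)\lesssim1$ and $P(S^r)\lesssim r$ for all $r\le2r_0$.

(i) Take $r=c\varepsilon_n$. By Lemma 4.1 there is a constant $b$, independent of $\delta$, such that for large $n$ every pair in the definition of $\omega_{c,n}(\delta)$ has $P(A\triangle A')<(b\delta)^2P(S^r)$. Multiplying the second inequality of (F3) by $n^{1/6}$ gives, for $b\delta<1$,
$$
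\mathbb E\,\omega_{c,n}(\delta)\lesssim\sqrt c\,J_r(b\delta)+\varepsilon_n/(b\delta)^2.
$$
Now use (4.3).

(ii) Let $r=d_H(A,L)=h\varepsilon_n$. Clearly $A\setminus L\subset S^r$. If $x\in L\setminus A$, choose a unit vector $u$ with $\langle z-x,u\rangle\le0$ for all $z\in A$. The point $x+|s(x)|u$ lies in $L$, at distance at least $|s(x)|$ from $A$. So $|s(x)|\le r$, which proves the inclusion.

By (2.4) and (2.6), it follows that $\Delta(A)\ge\eta_0r^2-o(r^2)$, uniformly in $A$. This gives the last bound once $r_0$ is small enough.

The first inequality of (F3), with $A'=L$, gives $\mathbb E\sup_{\mathcal A_{c,n}}|w_n|\lesssim\sqrt c$ whenever $c\varepsilon_n\le2r_0$. Therefore
$$
R_n=\sum_{k\ge0:\ 2^k\varepsilon_n\le2r_0}2^{-k}\sup_{\mathcal A_{2^k,n}}|w_n|
$$
has bounded expectation. Taking the least $k\ge0$ with $2^k\ge h$, we get $|w_n(A)|\le2^kR_n\le(1+2h)R_n$. ∎

### 4.3. The coupling

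For $A\in\mathcal A_{c,n}$, let $\bar\beta_{c,n}(A)$ be an element of $\mathcal B_c$ nearest to $\beta_n(A)$.

**Lemma 4.3.** *The array and a Wiener process $W$, continuous on each $\mathcal B_c$, can be defined on one probability space so that, for every $c\in\mathbb N$,*
$$
U_{c,n}:=\sup_{A\in\mathcal A_{c,n}}\big|w_n(A)-\sqrt\lambda\,W(\bar\beta_{c,n}(A))\big|\xrightarrow{\mathbb P}0.
$$

*Proof.* Choose countable dense sets $\mathcal D_c\subset\mathcal B_c$, increasing in $c\in\mathbb N$. For $B\in\mathcal D_c$ fix sets $A^B_{c,n}\in\mathcal A_{c,n}$ with $\beta_n(A^B_{c,n})\to B$.

Each $w_n(A)$ is a sum of $n$ independent centered terms bounded by $2\varepsilon_n$. By (4.1), uniformly over $A,A'\in\mathcal A_{c,n}$,
$$
\operatorname{Cov}(w_n(A),w_n(A'))=\varepsilon_n^{-1}P\big((A\triangle L)\cap(A'\triangle L)\big)+O(\varepsilon_n)=\lambda M(\beta_n(A)\cap\beta_n(A'))+o(1).
$$
By Lindeberg's theorem, the countable family $(w_n(A^B_{c,n}))_{c,B}$ converges in law in $\mathbb R^{\mathbb N}$ to $(\sqrt\lambda\,W(B))_{c,B}$. By Skorohod's theorem we may take this convergence to be almost sure. We then draw the $n$th row of the array from its conditional law given the $n$th family.

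Let $\omega_c(\delta)$ be the supremum of $\sqrt\lambda\,|W(B)-W(B')|$ over $B,B'\in\mathcal D_c$ with $\rho(B,B')<\delta$. Then $\omega_c(\delta)\le\liminf_n\omega_{c,n}(\delta)$. Fatou's lemma and Lemma 4.2(i) show that $\omega_c(\delta)\downarrow0$ almost surely as $\delta\downarrow0$. So $W$ extends continuously to each $\mathcal B_c$. The extensions are consistent and form a Wiener process.

Finally, let $\mathcal N\subset\mathcal D_c$ be a finite $\delta/2$-net of $\mathcal B_c$. By (2.1) and the triangle inequality, for large $n$,
$$
U_{c,n}\le\omega_{c,n}(\delta)+\max_{B\in\mathcal N}\big|w_n(A^B_{c,n})-\sqrt\lambda\,W(B)\big|+\omega_c(\delta).
$$
Let $n\to\infty$ and then $\delta\downarrow0$. ∎

### 4.4. Proof of Theorems 3.1 and 3.2

We work on the space of Lemma 4.3. Put $\mathcal K=\mathcal B$ if $j=1$, and $\mathcal K=\mathcal B^*$ if $j=2,3$. In both cases $\mathcal K$ contains the empty set, up to a null set.

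The functions $V$ and $G$ are continuous on each $\mathcal B_c$, the latter by (2.5). Two maximizers of $G$ on $\mathcal K$ would lie in a common compact set $\mathcal K\cap\mathcal B_c$ with $c\in\mathbb N$. So, by (F2), almost surely there is at most one.

**Step 1: fixing a sample point.** It suffices to show that every subsequence has a further subsequence $I$ along which (3.1) holds. Choose $I$ so that the following tend to zero almost surely along $I$, for all $c\in\mathbb N$: the variables $U_{c,n}$, the supremum in (F1) and, if $j=2$, the left side of (3.4). Fix a sample point outside the exceptional null set, and let $n$ range over $I$.

Write $A_n\rightsquigarrow B$, along $I$ or along a subsequence, if for some $c\in\mathbb N$ we have $A_n\in\mathcal A_{c,n}$, $B\in\mathcal B_c$ and $\rho(\beta_n(A_n),B)\to0$. In that case $\bar\beta_{c,n}(A_n)\to B$ as well. The convergence $U_{c,n}\to0$ and Lemma 4.1 then give
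$$
G_n(A_n)\to G(B),\qquad n^{1/3}(\mu(A_n)-v)\to V(B). \tag{4.4}
$$

**Step 2: comparison.** For every $B\in\mathcal K$ there are sets $A_n\rightsquigarrow B$ such that, for large $n$,
$$
G_n(L_{j,n})\ge G_n(A_n). \tag{4.5}
$$
For $j=1$ any approximating sequence will do. For $j=2$, use (3.3) and (3.4) to choose it with $P_n(A_n)=\lceil np\rceil/n$. For $j=3$, use (3.2) to choose it with $\mu(A_n)=v$.

In the last two cases $P_n(L_{j,n})\ge P_n(A_n)$ and $\mu(L_{j,n})\le\mu(A_n)$, one by optimality and the other by the constraint. This yields a stronger form of (4.5):
$$
G_n(L_{j,n})-G_n(A_n)\ \ge\ \lambda n^{2/3}\big(\mu(A_n)-\mu(L_{j,n})\big)\ \ge\ 0,\qquad j=2,3. \tag{4.6}
$$

**Step 3: limit points.** By (4.4) and (4.5) with $B=\emptyset$, the sequence $G_n(L_{j,n})$ is bounded below. Since
$$
0\le\Delta(L_{j,n})\le2\sup_{\mathcal A}|P_n-P|-n^{-2/3}G_n(L_{j,n}),
$$
we have $\Delta(L_{j,n})\to0$. By (2.3), $d_H(L_{j,n},L)\to0$. With $h_n=d_H(L_{j,n},L)/\varepsilon_n$, Lemma 4.2(ii) gives, for large $n$,
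$$
G_n(L_{j,n})\le(1+2h_n)R_n-\eta_0h_n^2/2.
$$

Consider any subsequence of $I$ on which $R_n$ is bounded. On it $h_n$ is eventually bounded, so $L_{j,n}\in\mathcal A_{c,n}$ for a fixed $c$. By (2.1) and compactness, $L_{j,n}\rightsquigarrow\hat B$ along a further subsequence, for some $\hat B\in\mathcal B$.

Passing to the limit in (4.5) gives $G(\hat B)\ge G(B)$ for every $B\in\mathcal K$. For $j=2,3$, the left side of (4.6) has a finite limit, so dividing by $n^{1/3}$ and using (4.4) gives $V(\hat B)=V(B)=0$. In all three cases, $\hat B$ belongs to $\mathcal K$ and maximizes $G$ on it.

**Step 4: conclusion.** By Fatou's lemma, $\liminf_{n\in I}R_n<\infty$ almost surely. So Step 3 produces a maximizer $Z$ of $G$ on $\mathcal K$. It is unique, and hence measurable by the continuity of $G$ on the compact sets $\mathcal K\cap\mathcal B_c$. Every limit $\hat B$ in Step 3 equals $Z$.

Let $\xi_n$ be the sum of the three quantities in (3.1). Along any subsequence with $L_{j,n}\rightsquigarrow Z$ we have $\xi_n\to0$. This follows from (4.1), because $L_{j,n}\triangle\varphi_n(Z)$ lies in $S^{c\varepsilon_n}$ and its image under $\tau_{\varepsilon_n}$ lies in $\beta_n(L_{j,n})\triangle Z$.

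Step 3 therefore shows that, for each $k\in\mathbb N$, $\xi_n1_{\{R_n\le k\}}\to0$ almost surely along $I$. By Markov's inequality, for every $\delta>0$,
$$
\limsup_{n\in I}\mathbb P(\xi_n>\delta)\le k^{-1}\sup_n\mathbb ER_n.
$$
Letting $k\to\infty$ proves (3.1). ∎
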